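\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\supD}{\sup_{\norm{\Delta}\le\epsilon}}
\newcommand{\infD}{\inf_{\norm{\Delta}\le\epsilon}}
\newcommand{\SNR}{\mathsf{SNR}_p}

\title{A Three-Point Proof of the Accuracy--Robustness Trade-off in Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of Bahmani's pseudo-Poincar\'e theorem on standard and adversarial risk. It rests on one observation:
\begin{quote}
\itshape Two predictions that fit one label are close, and so are two labels that fit one prediction.
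\end{quote}
The proof is a single chain of three inequalities. It needs no preliminary lemma, coupling, or auxiliary cost function, and its hypotheses are strictly weaker than the original ones. One coefficient in the printed theorem is wrong; we correct it and show that the corrected bound is best possible. We also give short proofs of Bahmani's general trade-off and of its consequences for classification and for polynomial ridge functions.
\end{abstract}

\section{Introduction}\label{sec:intro}
A predictor is \emph{adversarially robust} if it stays accurate when its input is moved slightly in the least favorable direction. Let $(X,Y)\in\R^d\times\R^k$ be a random input with its label, $\F$ a class of predictors $f\colon\R^d\to\R^k$, and $\ell$ a nonnegative loss. Fix a norm $\norm{\cdot}$ on $\R^d$ and a radius $\epsilon\ge0$. The standard and adversarial risks are
\[
R(f)=\E\,\ell(f(X),Y)\,,\qquad
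R_\epsilon(f)=\E\supD\ell(f(X+\Delta),Y)\,.
\]
Since $\Delta=0$ is allowed, $R(f)\le R_\epsilon(f)$. The question is when $R_\epsilon(f)$ can be comparable to the best standard risk $R_\star=\inf_{f\in\F}R(f)$.

Bahmani \cite{Bah24} gives two general obstructions. The first, which we call the \emph{trade-off lemma} \cite[Section~2]{Bah24}, bounds $R(f)+R_\epsilon(f)$ from below by a supremum over all couplings of the data distribution with itself. The second, which we call the \emph{pseudo-Poincar\'e theorem} \cite[Section~4]{Bah24}, is deduced from the first. It says that $R_\epsilon(f)$ can be comparable to $R_\star$ only if a Poincar\'e-type constant of $\F$ is large enough to account for the spread of the labels. We prove each of the two directly from its hypotheses.

\subsection*{Related Work}
Trade-offs between accuracy and robustness have mostly been studied in particular models. Examples are the classification problem of \cite{TSE+19}, linear regression \cite{JSH20,DS24}, and two-layer networks, for which \cite{DB22} measures sensitivity by the Dirichlet energy. In the opposite direction, \cite{MMS26} shows under regularity assumptions that optimal nonparametric robust classifiers are geometrically close to the Bayes classifier.

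Closer to our argument are comparisons between the adversarial risk and the change of a prediction under perturbation. The two notions are contrasted in \cite{DMM18}. For binary classification, \cite{ZYJ+19} splits the robust error into the natural error and a boundary error, and our proof of Proposition~\ref{prop:01} is a multiclass use of that idea. Peng and Yang give related comparisons for regression \cite[Appendix~A]{PY25} and for excess classification risk \cite[Lemma~D.5]{PY26}.

The closest work is \cite{Bah24} itself, which contains the only earlier proofs of the general statements that we know. The notions of sharpness, $\epsilon$-core and pseudo-Poincar\'e constant come from there. So do the idea of assuming quasi triangle inequalities for the loss and the name ``three-point'', although the inequalities assumed there involve four points.

\subsection*{Contributions and Remarks}
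The original route to the theorem has four stages. It introduces an auxiliary cost $A$ through four-point inequalities, proves a bound for an arbitrary coupling, specializes the coupling so that $A$ disappears, and applies the pseudo-Poincar\'e constant. We replace the first three stages by one three-point inequality. The whole proof is then the line \eqref{eq:chain}, which can be read immediately after the definitions. Removing $A$ admits more pairs of loss and discrepancy, and improves the constant for the squared and Kullback--Leibler losses from $1/6$ to $1/4$. We also prove the full trade-off lemma by a single domination, and replace the longest computation in \cite{Bah24}, the sharpness estimate for ridge functions, by one use of Jensen's inequality.

The original proof is already short, and our simplification consists in removing apparatus rather than in a new mechanism. The first two links of \eqref{eq:chain} are Bahmani's, and the third is the diagonal case of the trade-off lemma, obtained directly. Proposition~\ref{prop:sharp} shows that what remains has no slack: all three links can be equalities at once, and neither hypothesis can be dropped.

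The statement needs one correction. The inequality printed in \cite{Bah24} has coefficient $1$ on $R_\epsilon(f)$, whereas its proof gives the pseudo-Poincar\'e constant $C$. We prove the printed inequality when $C\le1$ and give a counterexample for every finite $C>1$. The necessary condition for robustness that \cite{Bah24} draws from it holds unchanged.

\section{Problem Setup and the Trade-off}\label{sec:main}
Let $\Y\subseteq\R^k$ contain all labels and predictions; one may take $\Y=\R^k$. We consider a loss $\ell\colon\Y^2\to[0,\infty]$ and a discrepancy $B\colon\Y^2\to[0,\infty)$ that satisfy the \emph{three-point conditions}
\begin{align}
B(v,v')&\le\ell(u,v)+\ell(u,v')\,,\label{eq:labels}\\
B(u,u')&\le\ell(u,v)+\ell(u',v)\label{eq:predictions}
\end{align}
for all $u,u',v,v'\in\Y$. The \emph{sharpness} of $f$ is
\[
S_\epsilon(f)=\E\supD B(f(X),f(X+\Delta))\,.
\]
As in \cite{Bah24}, quantities under an expectation are taken to be measurable. When bounding the risks of $f$ from below we assume $R_\epsilon(f)<\infty$, since otherwise there is nothing to bound.

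The hypothesis of \cite{Bah24} is that, for some $A\colon\Y^2\to[0,\infty)$ with $A(u,u)=B(u,u)=0$ for all $u$, every four points satisfy
\begin{equation}\label{eq:four}
\max\bigl\{B(v,v')-A(u,u'),\;B(u,u')-A(v,v')\bigr\}\le\ell(u,v)+\ell(u',v')\,.
\end{equation}
Setting $u'=u$ gives \eqref{eq:labels}, and setting $v'=v$ gives \eqref{eq:predictions}.

\begin{lem}\label{lem:main}
Let $f\in\F$. If \eqref{eq:labels} and \eqref{eq:predictions} hold, and $Y'$ has the same conditional law given $X$ as $Y$, then
\begin{equation}\label{eq:simple}
R(f)+R_\epsilon(f)\ge S_\epsilon(f)\qquad\text{and}\qquad 2R(f)\ge\E B(Y,Y')\,.
\end{equation}
If \eqref{eq:four} holds, and $(X',Y')$ is any copy of $(X,Y)$ on the same probability space, then
\begin{equation}\label{eq:coupled}
\begin{split}
R(f)+R_\epsilon(f)\ge\E\max\Bigl\{&\supD B(f(X),f(X'+\Delta))-A(Y,Y'),\\
&B(Y,Y')-\infD A(f(X),f(X'+\Delta))\Bigr\}\,.
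\end{split}
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:simple}, put $(u,u',v,v')=(f(X),f(X+\Delta),Y,Y')$, and apply $\E\sup_\Delta$ to \eqref{eq:predictions} and $\E$ to \eqref{eq:labels}. For \eqref{eq:coupled}, the variable $\ell(f(X),Y)+\supD\ell(f(X'+\Delta),Y')$ has mean $R(f)+R_\epsilon(f)$, and by \eqref{eq:four} it dominates both entries of the maximum.
\end{proof}

The second step is the easy half of Kantorovich duality (cf.\ \cite[Chapter~5]{Vil09}). Moving the maximum in \eqref{eq:coupled} outside the expectation can only lower the right-hand side, and taking the supremum over $(X',Y')$ then gives the general bound of \cite{Bah24}. Its simplified bound follows from \eqref{eq:simple}, because $2R(f)\le R(f)+R_\epsilon(f)$.

We next treat the concrete losses, with $Y'$ a conditionally independent copy of $Y$ given $X$. Least squares regression uses $\Y=\R$ and $\ell(u,v)=(u-v)^2/2$. Classification with the Kullback--Leibler loss uses the probability simplex as $\Y$ and $\ell(u,v)=\sum_jv_j\log(v_j/u_j)$.

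\begin{prop}\label{prop:quadratic}
Let $L_\epsilon(f)=\E\supD\norm{f(X+\Delta)-f(X)}_1^2$. For either of these two losses, $B(u,v)=\norm{u-v}_1^2/4$ satisfies the three-point conditions, and
\[
R(f)+R_\epsilon(f)\ge\frac14\max\bigl\{L_\epsilon(f),\,\E\norm{Y-Y'}_1^2\bigr\}\,.
\]
\end{prop}

\begin{proof}
In both cases $\ell(u,v)\ge\norm{u-v}_1^2/2$. For the second loss this is Pinsker's inequality \cite[Theorem~4.19]{BLM13}. The triangle inequality and $(a+b)^2/4\le a^2/2+b^2/2$ give \eqref{eq:labels} and \eqref{eq:predictions}, so \eqref{eq:simple} applies.
\end{proof}

This $B$ is not available under the four-point hypothesis. For least squares, \eqref{eq:four} at $u=-u'=1$ and $v=-v'=1+t$ would force $A(1,-1)\ge1+2t$ for every $t$. Thus the three-point conditions are strictly weaker.

For the $0/1$ loss, the labels are the basis vectors $e_1,\dots,e_k$. Here $\ell(u,e_i)=0$ if $u_i>\max_{j\ne i}u_j$, and $\ell(u,e_i)=1$ otherwise.

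\begin{prop}\label{prop:01}
Let $K_i$ be the $\epsilon$-core of $\{x: f_i(x)>\max_{j\ne i}f_j(x)\}$, that is, the set of points whose closed $\epsilon$-ball lies in this region. For the $0/1$ loss,
\[
R_\epsilon(f)\ge\mathbb P\Bigl(X\notin\bigcup_iK_i\Bigr)\qquad\text{and}\qquad 2R(f)\ge\frac12\E\norm{Y-Y'}_1\,.
\]
In particular, $R(f)+R_\epsilon(f)$ is at least the larger of the two right-hand sides.
\end{prop}

\begin{proof}
When $Y=e_i$, the adversarial loss is the indicator of $X\notin K_i$, which gives the first bound. No prediction is correct for two different labels, so $\ell(f(X),Y)+\ell(f(X),Y')\ge\mathbf 1\{Y\ne Y'\}=\norm{Y-Y'}_1/2$, which gives the second.
\end{proof}

\section{Least Squares Regression with Ridge Polynomials}\label{sec:example}
The example of \cite[Section~3]{Bah24} takes $\F=\{f_\theta=\inp{\theta,\cdot}^p:\theta\in\R^d\}$ for an integer $p\ge1$, and $Y=f_{\theta_\star}(X)+Z$. The noise $Z$ is independent of $X$, with mean zero and variance $\sigma^2>0$. The input $X$ has mean zero and covariance $\Sigma\ne0$. With $\norm{\theta}_\Sigma^2=\theta^{\mathsf T}\Sigma\theta$, it is assumed that
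\begin{equation}\label{eq:moments}
\E\inp{\theta,X}^{2p}\le C_p^{2p}\norm{\theta}_\Sigma^{2p}\qquad\text{for all }\theta\in\R^d\,.
\end{equation}
Let $\norm{\cdot}_*$ be the dual norm of $\norm{\cdot}$. The main estimate in that example is
\begin{equation}\label{eq:ridge}
L_\epsilon(f_\theta)\ge\frac12\Bigl(\bigl(\norm{\theta}_\Sigma+\epsilon\norm{\theta}_*\bigr)^p-\norm{\theta}_\Sigma^p\Bigr)^2\,.
\end{equation}
It is proved there by applying the power mean inequality to a double binomial sum. The same comparison of moments can be made without the expansion.

Put $W=|\inp{\theta,X}|$ and $s=\norm{\theta}_\Sigma$, so that $\E W^2=s^2$. Consider the polynomial
\[
g(w)=(w+\epsilon\norm{\theta}_*)^p-w^p=a+bw+\dotsb\,,
\]
whose coefficients are nonnegative. The adversary can push $\inp{\theta,X}$ away from zero by $\epsilon\norm{\theta}_*$, so $L_\epsilon(f_\theta)\ge\E g(W)^2$. The polynomial $g(w)^2-2abw$ has nonnegative coefficients and no linear term. Hence on $w\ge0$ it is a convex function of $w^2$, and Jensen's inequality gives
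\[
\E g(W)^2\ge\E\bigl(g(W)^2-2abW\bigr)\ge g(s)^2-2abs\ge\frac12g(s)^2\,.
\]
The last step uses $4abs\le(a+bs)^2\le g(s)^2$. This proves \eqref{eq:ridge}.

For $\epsilon>0$, define
\[
\lambda_*=\sup_{\theta\ne0}\frac{\norm{\theta}_\Sigma^2}{\norm{\theta}_*^2}\,,\qquad
\kappa=\Bigl(1+\frac{\epsilon}{\sqrt{\lambda_*}}\Bigr)^p-1\,.
\]
Then $g(s)\ge\kappa s^p$, so \eqref{eq:moments} and \eqref{eq:ridge} yield
\begin{equation}\label{eq:ridge-poincare}
\E f_\theta(X)^2\le\frac{2C_p^{2p}}{\kappa^2}\,L_\epsilon(f_\theta)\,.
\end{equation}
Thus the size of a ridge polynomial is controlled by its sharpness. The next section turns any inequality of this kind into a limit on robustness.

\section{The Necessary Condition for Robustness}\label{sec:poincare}
For a regularizer $\psi\colon\Y\to[0,\infty]$, measure the spread of the labels and of the predictions by
\[
D_\psi=\inf_{y\in\Y}\bigl\{\E B(Y,y)+\psi(y)\bigr\}\,,\qquad
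V_\psi(f)=\inf_{y\in\Y}\bigl\{\E\,\ell(f(X),y)+\psi(y)\bigr\}\,.
\]
The pseudo-Poincar\'e constant is
\[
C=C_{\F,\psi}(\epsilon)=\sup_{f\in\F}\frac{V_\psi(f)}{S_\epsilon(f)}\,,
\]
where indeterminate ratios are read as $0$.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:labels} and \eqref{eq:predictions} hold, as they do under \eqref{eq:four}, and that $C<\infty$. Then every $f\in\F$ satisfies
\begin{equation}\label{eq:main}
C\,R_\epsilon(f)+(C+1)R(f)\ge D_\psi\,.
\end{equation}
In particular, if $R_\epsilon(f)\le cR_\star$ for some $f\in\F$ and some constant $c$, then
\begin{equation}\label{eq:necessary}
c\,(2C+1)R_\star\ge D_\psi\,.
\end{equation}
\end{thm}

For $R_\star>0$, inequality \eqref{eq:necessary} gives $C+2\ge D_\psi/(2cR_\star)$. This is the necessary condition $C+2\gtrsim D_\psi/R_\star$ of \cite{Bah24}, which is trivial when $C=\infty$. The proof below uses none of the preceding results.

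\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have
\begin{equation}\label{eq:chain}
D_\psi\;\le\;R(f)+V_\psi(f)\;\le\;R(f)+C\,S_\epsilon(f)\;\le\;R(f)+C\bigl(R(f)+R_\epsilon(f)\bigr)\,.
\end{equation}
The first link inserts $B(Y,y)\le\ell(f(X),Y)+\ell(f(X),y)$ into the definition of $D_\psi$. The last inserts $B(f(X),f(X+\Delta))\le\ell(f(X),Y)+\ell(f(X+\Delta),Y)$ into the definition of $S_\epsilon(f)$, which is therefore finite. The middle link is the definition of $C$. Finally, $R(f)\le R_\epsilon(f)\le cR_\star$ gives \eqref{eq:necessary}.
\end{proof}

In place of \eqref{eq:main}, the theorem in \cite{Bah24} states
\begin{equation}\label{eq:printed}
R_\epsilon(f)+(C+1)R(f)\ge D_\psi\,.
\end{equation}
This follows from \eqref{eq:main} when $C\le1$, but in general it fails even for linear regression. Take $Y=X\sim N(0,1)$, the class $f_\theta(x)=\theta x$, and $\psi=0$. Use the choices $\ell(u,v)=A(u,v)=(u-v)^2/2$ and $B(u,v)=(u-v)^2/6$ of \cite{Bah24}. Then $V_\psi(f_\theta)=\theta^2/2$ and $S_\epsilon(f_\theta)=\theta^2\epsilon^2/6$, so $C=3/\epsilon^2$. Also $D_\psi=1/6$, $R(f_1)=0$ and $R_\epsilon(f_1)=\epsilon^2/2$. At $\epsilon=1/2$, inequality \eqref{eq:printed} would read $1/8\ge1/6$.

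The following proposition shows that \eqref{eq:main} is the strongest possible bound on $D_\psi$ in terms of $C$ and the two risks, even under the original hypothesis.

\begin{prop}\label{prop:sharp}
\textup{(i)} For all $\gamma>0$, $t>0$ and $r\in[0,t]$, there is an instance satisfying \eqref{eq:four} with $C=\gamma$, $R(f)=r$ and $R_\epsilon(f)=t$, in which every link of \eqref{eq:chain} is an equality. In this instance \eqref{eq:printed} fails whenever $\gamma>1$.

\textup{(ii)} Theorem~\ref{thm:main} becomes false if either \eqref{eq:labels} or \eqref{eq:predictions} is omitted.
\end{prop}

\begin{proof}
In both parts take $d=k=1$, $\Y=\R$, $\norm{\cdot}=|\cdot|$, $\epsilon=1$, $\psi=0$, $B(u,v)=|u-v|$ and $\F=\{f\}$. Let $\xi$ be a uniform random sign, and note that $\inf_y\E|a\xi-y|=a$ for $a\ge0$.

(i) Let $\ell=A=B$, so that \eqref{eq:four} is the triangle inequality. With $m=r+t$, set
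\[
X=2\xi\,,\qquad Y=(\gamma m+r)\xi\,,\qquad f(x)=m\operatorname{sgn}(x)\bigl(\gamma+\bigl||x|-2\bigr|\bigr)\,.
\]
For $|\Delta|\le1$ we have $f(X+\Delta)=m(\gamma+|\Delta|)\xi$, and its loss is $\bigl|m|\Delta|-r\bigr|$. Hence $R(f)=r$, $R_\epsilon(f)=\max\{r,t\}=t$, $S_\epsilon(f)=m$ and $V_\psi(f)=\gamma m$. So $C=\gamma$, and all four terms in \eqref{eq:chain} equal $\gamma m+r$. This exceeds the left-hand side of \eqref{eq:printed} by $(\gamma-1)t$.

(ii) For $\alpha,\beta>0$, let $\ell(u,v)=|\alpha u-\beta v|$, $X=\xi$, $Y=\alpha\xi/\beta$ and $f(x)=x$. Then $R(f)=0$, $S_\epsilon(f)=1$, $R_\epsilon(f)=V_\psi(f)=C=\alpha$ and $D_\psi=\alpha/\beta$. Thus \eqref{eq:main} fails when $\alpha\beta<1$. Yet \eqref{eq:labels} holds for $(\alpha,\beta)=(1/2,1)$, and \eqref{eq:predictions} holds for $(\alpha,\beta)=(1,1/2)$.
\end{proof}

We close by returning to the model of Section~\ref{sec:example}. Take $B(u,v)=(u-v)^2/4$, and let $\psi$ vanish at $0$ and be infinite elsewhere. Then $V_\psi(f_\theta)=\E f_\theta(X)^2/2$ and $S_\epsilon(f_\theta)=L_\epsilon(f_\theta)/4$, so \eqref{eq:ridge-poincare} says that $C\le4C_p^{2p}/\kappa^2$. With $\SNR=\E f_{\theta_\star}(X)^2/\sigma^2$, we have $D_\psi=\sigma^2(1+\SNR)/4$ and $R_\star=\sigma^2/2$. By \eqref{eq:necessary}, a predictor with $R_\epsilon(f_\theta)\le cR_\star$ can exist only if
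\[
1+\SNR\le2c\Bigl(1+\frac{8C_p^{2p}}{\kappa^2}\Bigr)\,.
\]
When $\SNR\ge4c$, this forces $\kappa^2\le32c\,C_p^{2p}/\SNR$. Since $\kappa$ is at least $p\epsilon/\sqrt{\lambda_*}$ and at least $(\epsilon/\sqrt{\lambda_*})^p$, we obtain
\[
\epsilon\le\sqrt{\lambda_*}\,\min\biggl\{\frac{C_p^p}{p}\Bigl(\frac{32c}{\SNR}\Bigr)^{1/2},\;
C_p\Bigl(\frac{32c}{\SNR}\Bigr)^{1/(2p)}\biggr\}\,.
\]
This is the threshold of \cite[Section~3]{Bah24}, with explicit constants.

\end{document}
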